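# On stochastic control under a random supply: explicit optimal barriers and a converse in a general Lévy model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We minimize convex running costs and proportional controlling costs for a Lévy process $X$ when the increments of the control may not exceed those of a subordinator $S$. The pair $(X,S)$ is jointly Lévy and $S$ may have infinite jumps, so Poissonian intervention and bounded-rate control are special cases. For costs of polynomial growth, under a slope condition and a matching moment condition on $X$, a barrier strategy is optimal. Started at the barrier, the controlled process is displaced at an exponential time, in law, by the supremum of $X$ plus an independent infimum of $X+S$. This gives the optimal barrier and the Laplace transforms of the value function.

We also prove a converse. Suppose that $X$ has finite variance and that, at Poisson times, the control is picked from i.i.d. closed subsets of $[0,\infty)$ containing $0$, the times, the sets and $X$ being independent. Then the translates of a single rule are optimal for all such costs if and only if the sets are intervals of $\mathbb R$ or of one fixed lattice.

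AMS 2020 Subject Classifications: 60G51, 93E20, 90B05

## 1. Introduction

A controller can rarely act at any time and in any amount. A warehouse must wait for a supplier, a plant has a maximal production rate, and a delivery may be too small to cover a shortage. It is then useful to know which restrictions leave the optimal strategy simple and computable.

We consider the problem of choosing a nondecreasing control $R^\pi$ for a Lévy process $X$ so as to minimize
$$v_\pi(x):=\mathbb E_x\Big[\int_0^\infty e^{-qt}f(U^\pi_t)\,dt+C\int_0^\infty e^{-qt}\,dR^\pi_t\Big],\qquad U^\pi:=X+R^\pi, \tag{1.1}$$
where $f$ is convex. Three versions have been solved for processes with two-sided jumps. Noba and Yamazaki treated unrestricted controls in [13], and controls acting only at independent Poisson times in [14]. Noba, Pérez and Yamazaki [12] treated controls with a bounded rate, under additional regularity assumptions. See [9, 15] for the earlier spectrally negative results and [11] for unrestricted controls with state-dependent costs.

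It is pointed out in [14] that the three answers have the same form. There is a family of controlled processes $U^b$, not depending on $f$, and the optimal one is selected by
$$\mathbb E_b\Big[\int_0^\infty e^{-qt}f'_+(U^b_t)\,dt\Big]+C=0. \tag{1.2}$$
In [14], this equation is solved by simulating $U^b$. We ask why such different restrictions lead to the same answer, and which other restrictions do so.

We first study the constraint $0\le dR^\pi\le dS$, where $S$ is a *supply* that is lost unless it is used at once. It may be any subordinator, may have infinite jumps, and may depend on $X$, provided that the pair is Lévy. We construct the corresponding process $U^b$ and show in Theorem 3.1 that, when it starts at $b$,
$$U^b_{e_q}-b\ \overset{d}{=}\ \sup_{t\le e_q}X_t+\inf_{t\le e_q}(X_t+S_t). \tag{1.3}$$
Here $e_q$ is an independent exponential time, and the two terms on the right are sampled independently, with $X_0=0$. For $S=0$, this is the Wiener–Hopf factorization. Under Assumptions 2.1 and 2.2 below, we then show that the barrier selected by (1.2) is optimal (Theorem 4.1). By (1.3), it minimizes an explicit function of one variable.

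We next restrict the sizes of the controls. At each independent Poisson time, the controller is offered an independent random closed set of sizes. For $X$ of finite variance, Theorem 5.1 shows that one rule serves all costs, up to translation, in exactly two cases: the only restriction is a capacity, or it is a capacity together with a fixed batch size.

Several related results are known. In discrete-time inventory theory, modified base-stock policies are optimal under fixed or random capacities [5, 7], and threshold policies are optimal under batch ordering [19]. Decompositions of the inventory level appear in [18] for capacities and in [8] for returns. For independent Poissonian intervention, (1.3) follows from the identities of Albrecher and Ivanovs [1] or Boxma and Mandjes [4]. Our use of Lindley's equation is close to that in [3]. Wu and Zhou [20] found a similar product of Wiener–Hopf factors for refracted jump diffusions whose jumps have rational transforms. The Markov chain used in our proof is the Siegmund dual of Kemperman's oscillating random walk [10]. Our verification follows the first-order method used by Bank [2] for a supply that can be stored. To our knowledge, the identity (1.3) for a general, possibly dependent supply, the resulting solution, and the necessity part of Theorem 5.1 are new.

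Section 2 states the problem. Section 3 constructs the barrier strategies and computes their laws, and Section 4 proves optimality. The converse is in Section 5. Examples and concluding remarks follow in Sections 6 and 7. Two lemmas are proved in the appendix.

## 2. Problem

Let $(X,S^\circ,N)$ be a three-dimensional Lévy process, started at zero, with respect to a filtration $\mathbb F$ satisfying the usual conditions. Here $S^\circ$ is nondecreasing and $N$ is a Poisson process of rate $\eta\ge0$. The components may be dependent. We write $\mathbb P_x$ and $\mathbb E_x$ when $X$ is replaced by $x+X$ on the same probability space. The supply is the random measure
$$dS:=dS^\circ+\infty\cdot dN\quad\text{on }(0,\infty),$$
and we set $Y_t:=X_t+S((0,t])\in(-\infty,\infty]$. Overlines and underlines denote running suprema and infima. The one-sided derivatives of a convex function $f$ are written $f'_\pm$.

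A *strategy* $\pi$ is a real-valued, right-continuous, adapted process $R^\pi$ with $R^\pi_0=0$ and
$$0\le R^\pi_t-R^\pi_s\le S((s,t]),\qquad s<t.$$
Poissonian intervention is the case where $S^\circ=0$ and $N$ is independent of $X$. Bounded-rate control is the case $S^\circ_t=\delta t$, $\eta=0$.

Fix $q>0$ and $C\in\mathbb R$. A strategy is *admissible* if (1.1) is finite when $(f,C)$ is replaced by $(|f|,1)$. The value function $v$ is the infimum of $v_\pi$ over admissible strategies.

**Assumption 2.1.** The function $f$ is convex, $|f(x)|\le k(1+|x|^m)$ for some $k>0$ and $m\in\mathbb N$, and $f'_+(-\infty)<-Cq<f'_+(\infty)$.

**Assumption 2.2.** For the same $m$, we have $\mathbb E|X_1|^m<\infty$.

The first assumption is that of [14]. The second replaces the exponential moments required there, and compound Poisson processes are allowed.

**Remark 2.1.** Let $e_q$ be an exponential variable of rate $q$, independent of everything else. By [16, Theorem 25.18], Assumption 2.2 gives $\sup_{t\le1}|X_t|\in L^m$. Minkowski's inequality then gives $\sup_{t\le e_q}|X_t|\in L^m$. By convexity, $f'_\pm(x)=O(1+|x|^{m-1})$.

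The convex function $h(x):=f(x)+qCx$ tends to $\infty$ as $|x|\to\infty$. Since $\mathbb E_x\int_0^\infty e^{-qt}dR^\pi_t=\mathbb E_xR^\pi_{e_q}$, every admissible strategy satisfies
$$q\,v_\pi(x)=\mathbb E_x\big[h(U^\pi_{e_q})\big]-C\,(qx+\mathbb EX_1). \tag{2.1}$$

## 3. Capped barrier strategies

The *capped barrier strategy* $\pi^b$ uses no supply above $b$ and wastes none below $b$. More precisely, $R^b$ and $U^b:=X+R^b$ satisfy
$$dR^b=0\ \text{ on }\{t:U^b_t>b\},\qquad dR^b=dS\ \text{ on }\{t:U^b_t<b\}. \tag{3.1}$$
These conditions refer to the position after any jump. For Poissonian intervention they define the periodic barrier strategy of [14].

We approximate $U^b$ by a Markov chain. For $\Delta=2^{-n}$, let
$$\xi_k:=X_{k\Delta}-X_{(k-1)\Delta},\qquad \zeta_k:=\xi_k+S\big(((k-1)\Delta,k\Delta]\big).$$
Writing $\operatorname{med}$ for the median of three numbers, define
$$W_0:=X_0,\qquad W_k:=\operatorname{med}(W_{k-1}+\xi_k,\ b,\ W_{k-1}+\zeta_k). \tag{3.2}$$
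The next lemma is proved in Appendix A.1.

**Lemma 3.1.** *For all $x,b\in\mathbb R$, exactly one strategy satisfies (3.1). The process $U^b$ is strong Markov with respect to $\mathbb F$. The following hold pathwise for $t\geq 0$ and $T\in\mathbb N$.*

*(i) $R^b_t\le(b-\underline X_t)^+$.*

*(ii) On $[0,T]$, the process $U^b$ is unchanged if the infinite atoms of $S$ are replaced by atoms of size $L>(b-\underline X_T)^+$.*

*(iii) $\max_{k\Delta\le T}|W_k-U^b_{k\Delta}|\to0$ as $n\to\infty$.*

*(iv) $U^b_t$ is a nondecreasing, 1-Lipschitz function of $x$.*

By (i) and Remark 2.1, $R^b_{e_q}$ and $U^b_{e_q}$ belong to $L^m$. Hence $\pi^b$ is admissible.

Let $Z$ be the sum of two independent variables distributed as $\overline X_{e_q}$ and $\underline Y_{e_q}$ under $\mathbb P=\mathbb P_0$. For $\theta>0$, set
$$\beta_+(\theta):=\frac{\mathbb E\,e^{\theta\underline X_{e_q}}}{\mathbb E\,e^{\theta\underline Y_{e_q}}},\qquad \beta_-(\theta):=\frac{\mathbb E\,e^{-\theta\overline Y_{e_q}}}{\mathbb E\,e^{-\theta\overline X_{e_q}}}.$$
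Both lie in $[0,1]$ because $X\le Y$. The following theorem needs no moment assumption.

**Theorem 3.1.** *(i) Under $\mathbb P_b$, the variable $U^b_{e_q}$ has the law of $b+Z$.*

*(ii) For $\theta>0$ and every Borel function $g$ bounded below,*
$$\int_0^\infty\theta e^{-\theta y}\,\mathbb E_{b\pm y}\big[g(U^b_{e_q})\big]dy=(1-\beta_\pm(\theta))\,\mathbb Eg(b+Z)+\beta_\pm(\theta)\int_0^\infty\theta e^{-\theta y}\,\mathbb Eg(b\pm y+Z)\,dy.$$

*(iii) The law of the process $U^b$ depends on $(X,S)$ only through the separate laws of $X$ and $Y$.*

*Proof.* We may take $b=0$. Since $\xi_k\le\zeta_k$, the chain moves to $W_{k-1}+\xi_k$ if this is positive, to $W_{k-1}+\zeta_k$ if this is negative, and to $0$ otherwise. Its transition kernel $P$ is therefore determined by the laws $F$ of $\xi_1$ and $G$ of $\zeta_1$. Lemma 3.1(iii) and right-continuity give (iii).

For (i) and (ii), we may assume that $S$ has no infinite atoms. Indeed, replace them by atoms of size $L$ and let $L\to\infty$. The supremum and infimum of the modified $Y$ converge to those of $Y$, and Lemma 3.1(ii) applies to $U^0$.

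Put $r:=e^{-q\Delta}$ and $\nu:=\lfloor e_q/\Delta\rfloor$, so that $\mathbb P(\nu=k)=(1-r)r^k$. If $W_0$ has law $\alpha$, then the law of $W_\nu$ solves
$$\mu=(1-r)\alpha+r\mu P.$$
The solution is unique, as the right side is a contraction in total variation. For a probability measure $\mu$, both sides have mass one, so it suffices to check the equation away from $0$. There it reads
$$\begin{aligned}(\delta_0-rF)*\mu&=(1-r)\alpha\quad\text{on }(0,\infty),\\ (\delta_0-rG)*\mu&=(1-r)\alpha\quad\text{on }(-\infty,0).\end{aligned} \tag{3.3}$$

(i) Let $F^+$, $F^-$ and $G^-$ be the laws under $\mathbb P$ of $\max_{k\le\nu}X_{k\Delta}$, $\min_{k\le\nu}X_{k\Delta}$ and $\min_{k\le\nu}Y_{k\Delta}$. Conditioning on the first step gives Lindley's equation $F^+=rF*F^+$ on $(0,\infty)$. Thus $(\delta_0-rF)*F^+$ is carried by $(-\infty,0]$, and so is
$$\sigma:=(\delta_0-rF)*F^+*G^-.$$
In the same way, $(\delta_0-rG)*G^-*F^+$ is carried by $[0,\infty)$. Hence $F^+*G^-$ solves (3.3) for $\alpha=\delta_0$.

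Now let $n\to\infty$. Almost surely, $e_q$ is a continuity point of $X$, $Y$ and $U^0$. Therefore $W_\nu\to U^0_{e_q}$, and the discrete extrema converge to the continuous ones. This proves (i).

(ii) The discrete identity just proved, applied with $S=0$, says that $F^+*F^-$ is the law of $X_{\nu\Delta}$. Hence $(\delta_0-rF)*F^+*F^-=(1-r)\delta_0$, and $\sigma*F^-=(1-r)G^-$. It follows that
$$\int e^{\theta z}\sigma(dz)=\frac{1-r}{\beta},\qquad\text{where }\ \beta:=\frac{\int e^{\theta z}F^-(dz)}{\int e^{\theta z}G^-(dz)}\in(0,1].$$
Let $\alpha$ be the exponential law of rate $\theta$. Since $\sigma$ is carried by $(-\infty,0]$, we have $\sigma*\alpha=\beta^{-1}(1-r)\alpha$ on $(0,\infty)$. Consequently
$$\mu=F^+*G^-*\big((1-\beta)\delta_0+\beta\alpha\big)$$
satisfies the first line of (3.3). Both sides of the second line vanish. Letting $n\to\infty$ gives the formula with the plus sign. The other follows from the symmetry $(X,Y,U^0)\mapsto(-Y,-X,-U^0)$. ∎

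## 4. The optimal barrier $b^*$ in the capped barrier strategies

As in [14], define
$$\rho(b):=\mathbb E_b\Big[\int_0^\infty e^{-qt}f'_+(U^b_t)\,dt\Big],\qquad b^*:=\inf\{b:\rho(b)+C\ge0\}.$$
We have $Z\in L^m$, because $\underline X\le\underline Y\le0$ under $\mathbb P$. The function
$$H(b):=\mathbb E\,h(b+Z)$$
is thus finite and convex, and it tends to $\infty$ as $|b|\to\infty$. Theorem 3.1(i) gives $H'_+=q(\rho+C)$. Hence $b^*$ is the smallest minimizer of $H$.

**Theorem 4.1.** *Under Assumptions 2.1 and 2.2, the strategy $\pi^{b^*}$ is optimal for every initial value. The continuous function $w(x):=qv(x)+C(qx+\mathbb EX_1)$ is determined by $w(b^*)=H(b^*)$ and*
$$\int_0^\infty e^{-\theta y}\big(w(b^*\pm y)-w(b^*)\big)dy=\beta_\pm(\theta)\int_0^\infty e^{-\theta y}\big(H(b^*\pm y)-H(b^*)\big)dy,\qquad\theta>0.$$

For the proof, write $U:=U^{b^*}$. Since $H'_-(b^*)\le0\le H'_+(b^*)$, some convex combination $g$ of $h'_-$ and $h'_+$ satisfies
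$$\mathbb E\,g(b^*+Z)=0. \tag{4.1}$$
The function $g$ is a nondecreasing subgradient of $h$.

**Lemma 4.1** (verification lemma). *Let $A$ and $A'$ be strategies with $A_{e_q},A'_{e_q}\in L^m$. Suppose that $dA=0$ on $\{U>b^*\}$ and $dA=dS$ on $\{U<b^*\}$. Then*
$$\mathbb E_x\big[g(U_{e_q})(A'_{e_q}-A_{e_q})\big]\ge0.$$

*Proof.* Let $p(y):=\mathbb E_y[g(U_{e_q})]$. This function is nondecreasing by Lemma 3.1(iv), and $p(b^*)=0$ by (4.1). By the strong Markov property, $e^{-qs}p(U_s)$ is the optional projection of $\int_s^\infty qe^{-qt}g(U_t)\,dt$.

A nonnegative process and its optional projection have the same expected integral against an adapted increasing process [6, VI.57]. We apply this to the positive and negative parts of $g$. All terms are finite by Hölder's inequality, so Fubini's theorem gives
$$\mathbb E_x\big[g(U_{e_q})(A'_{e_q}-A_{e_q})\big]=\mathbb E_x\Big[\int_{(0,\infty)}e^{-qs}p(U_s)\,(dA'_s-dA_s)\Big].$$
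Where $p(U_s)>0$, we have $U_s>b^*$ and $dA=0\le dA'$. Where $p(U_s)<0$, we have $U_s<b^*$ and $dA=dS\ge dA'$. The right side is therefore nonnegative. ∎

*Proof of Theorem 4.1.* Let $\pi$ be admissible. For $n\in\mathbb N$, the process $A':=R^\pi\wedge n$ is a bounded strategy. Convexity and Lemma 4.1 with $A=R^{b^*}$ give
$$\mathbb E_x\,h(X_{e_q}+A'_{e_q})-\mathbb E_x\,h(U_{e_q})\ge\mathbb E_x\big[g(U_{e_q})(A'_{e_q}-A_{e_q})\big]\ge0.$$
Moreover,
$$\min h\le h(X_{e_q}+A'_{e_q})\le h(X_{e_q})\vee h(U^\pi_{e_q}), \tag{4.2}$$
and the upper bound is integrable. Letting $n\to\infty$ and using (2.1), we obtain $v_\pi\ge v_{\pi^{b^*}}$.

It follows that $w(x)=\mathbb E_x\,h(U_{e_q})$. By Lemma 3.1(i) and (iv), this function is continuous and of polynomial growth. The stated formulas are Theorem 3.1(i) and (ii) applied to $h$. ∎

## 5. Restrictions on the size of the controls

So far, any amount up to the available supply could be used. We now allow arbitrary closed restrictions on the amount, such as batches or minimum order sizes.

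Let $\tau_1<\tau_2<\cdots$ be the arrival times of a Poisson process of rate $\lambda>0$, and let $\tau_0:=0$. Let $K,K_1,K_2,\dots$ be i.i.d. random closed sets with $0\in K\subset[0,\infty)$, which we call *menus*. In this section the times, the menus and $X$ are independent. At time $\tau_j$ the controller sees $K_j$ and, using the past, adds one of its elements to the state. Costs and admissibility are as before. The problem of [14] is the case $K=[0,\infty)$.

A *rule* is a measurable map $(u,K)\mapsto\phi(u,K)\in K$. Its translate $\phi_b$ is the strategy that adds $\phi(U_{\tau_j-}-b,K_j)$ at time $\tau_j$, where $U$ is the resulting state. With $X$, $q$, $\lambda$ and the law of $K$ fixed, we call a rule *universal* if, for every $(f,C)$ satisfying Assumptions 2.1 and 2.2, some $\phi_b$ is optimal for all initial values.

**Theorem 5.1.** *Suppose that $\mathbb EX_1^2<\infty$. A universal rule exists if and only if one of the following holds:*

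*(a) $K$ is almost surely an interval;*

*(b) there is a constant $Q>0$ such that $K=Q\mathbb Z\cap[0,\sup K]$ almost surely.*

*In both cases, it is optimal to choose the smallest element of the menu that leaves the state at or above $b^*$, and the largest element if there is none. Here $b^*$ is the barrier of Section 4 for the supply with atoms $\sup K_j$ at the times $\tau_j$. In case (b), it is computed with $f$ replaced by $\hat f(x):=Q^{-1}\int_0^Qf(x+z)\,dz$.*

*Proof of sufficiency.* Case (a) is contained in Theorem 4.1.

In case (b), the pair $(\hat f,C)$ satisfies Assumption 2.1. Let $R$ and $U=X+R$ be given by the capped barrier strategy at the corresponding $b^*$. The function in (4.1) is now $g(x)=(h(x+Q)-h(x))/Q$, where $h$ still refers to $f$. Put $A:=Q\lceil R/Q\rceil$ and $\tilde U:=X+A$. We have
$$R_{\tau_j}=\operatorname{med}\big(R_{\tau_{j-1}},\ b^*-X_{\tau_j},\ R_{\tau_{j-1}}+\sup K_j\big).$$
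Rounding up commutes with medians and with shifts by multiples of $Q$. Thus $A$ is the strategy described in the theorem, and it satisfies the hypotheses of Lemma 4.1.

Since $\tilde U-Q<U\le\tilde U$, we have $g(\tilde U-Q)\le g(U)\le g(\tilde U)$. By convexity,
$$h(\tilde U+d)-h(\tilde U)\ge g(U)\,d,\qquad d\in Q\mathbb Z.$$
For an admissible $\pi$, take $A':=R^\pi\wedge nQ$ and $d=A'-A$. Lemma 4.1 gives $\mathbb E_xh(X_{e_q}+A'_{e_q})\ge\mathbb E_xh(\tilde U_{e_q})$. We conclude by (4.2) and (2.1), as before. ∎

For necessity, we use only $C=0$ and perturbations of quadratic costs. Let $f_y(z):=(z-y)^2$, and let $\mathcal G$ be the set of convex functions $f_y+g$ with $y\in\mathbb R$ and $g\in C_c^\infty(\mathbb R)$. For these costs, admissibility means $R^\pi_{e_q}\in L^2$. Set
$$V_f(x):=\inf_\pi\mathbb E_x\big[f(U^\pi_{e_q})\big].$$

Fix a universal rule $\phi$, and let $\mathcal C$ be the set of $f\in\mathcal G$ for which $\phi_0$ is optimal for all initial values. Every $f\in\mathcal G$ has a translate in $\mathcal C$. Let $\mu_x$ be the law of $U_{e_q}$ under $\phi_0$ and $\mathbb P_x$. It has a finite second moment, and $V_f(x)=\mu_x(f):=\int f\,d\mu_x$ for $f\in\mathcal C$. Finally, define
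$$\Gamma_K(u):=\Big\{k\in K:\ V_f(u+k)=\min_{k'\in K}V_f(u+k')\ \text{ for all }f\in\mathcal C\Big\}.$$
The following facts are proved in Appendix A.2.

**Lemma 5.1.** *(i) For $f\in\mathcal G$, the function $V_f$ is continuous and tends to $\infty$ as $|x|\to\infty$.*

*(ii) The measures $\mu_x$, $x\in\mathbb R$, are linearly independent.*

*(iii) The map $u\mapsto\Gamma_K(u)$ is locally bounded and has a closed graph. Almost every menu is* regular, *meaning that $\Gamma_K(u)\ne\emptyset$ for all $u$.*

*Proof of necessity.* A *gap* of $K$ is a nonempty interval $(k,k')$ disjoint from $K$ with $k,k'\in K$. Suppose that (a) fails, so that some regular menu has a gap. We show that each gap forces a tie between two positions, common to all costs in $\mathcal C$, and that there is only one such pair of positions.

(i) *There is exactly one $y_0$ with $f_{y_0}\in\mathcal C$.* The function
$$\Lambda(y):=\sup_{x,\pi}\big\{\mu_x(f_y)-\mathbb E_x f_y(U^\pi_{e_q})\big\}\in[0,\infty]$$
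is a supremum of affine functions of $y$, hence convex. Its zero set $I=\{y:f_y\in\mathcal C\}$ is a nonempty interval.

Suppose that $I$ contains points $y_1<y_2$. For every $x$ and $y\in I$, we have $V_{f_0}(x-y)=\mu_x(f_y)$, which equals $y^2$ plus an affine function of $y$. Hence $V_{f_0}''=2$ on $\mathbb R$, and $V_{f_0}(x)=(x-c_0)^2+c_1$ for some constants $c_0,c_1$.

Take a regular $K$ with a gap $(k,k')$. Choose $u$ such that the midpoint of the gap lies strictly between $c_0+y_1-u$ and $c_0+y_2-u$. An element of $\Gamma_K(u)$ is a point of $K$ nearest to each of these two numbers. It is then both at most $k$ and at least $k'$, which is impossible.

Write $V:=V_{f_{y_0}}$ from now on.

(ii) *Tight functionals.* Consider finite linear combinations $\ell$ of the functionals $f\mapsto\mu_x(f)$ and $f\mapsto\mu_x(f')$. Call $\ell$ *tight* if $\ell\ge0$ on $\mathcal C$ and $\ell(1)=\ell(f_{y_0})=0$. With $\mathrm{id}(z):=z$, we claim that
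$$\ell\text{ is tight and }\ell(\mathrm{id})=0\quad\Longrightarrow\quad\ell=0\text{ on }C_c^\infty(\mathbb R). \tag{5.1}$$

Let $g\in C_c^\infty(\mathbb R)$. For small $\varepsilon>0$, we have $f_0+\varepsilon g\in\mathcal G$. So there is $y_\varepsilon$ with $f_{y_\varepsilon}+\varepsilon g(\cdot-y_\varepsilon)\in\mathcal C$, and this implies $\Lambda(y_\varepsilon)\le2\varepsilon\|g\|_\infty$. Since $\Lambda$ is convex and vanishes only at $y_0$, we get $y_\varepsilon\to y_0$.

The functional in (5.1) annihilates every $f_y$, and hence $\ell(g(\cdot-y_\varepsilon))\ge0$. In the limit, $\ell(g(\cdot-y_0))\ge0$. Replacing $g$ by $-g$ proves (5.1).

(iii) *Every gap produces the same tie.* Let $K$ be regular with a gap $(k,k')$. The sets
$$\{u:\Gamma_K(u)\cap[0,k]\ne\emptyset\},\qquad\{u:\Gamma_K(u)\cap[k',\infty)\ne\emptyset\}$$
are closed and cover $\mathbb R$. The first contains the $u$ for which $u+k$ is the largest minimizer of $V$. The second contains the $u$ for which $u+k'$ is the smallest minimizer. By connectedness, the two sets meet. Hence there are $a<a'$ such that
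$$a'-a\ge k'-k\qquad\text{and}\qquad\ell_*:=\mu_{a'}-\mu_a\ \text{ vanishes on }\mathcal C.$$

Fix one such pair and put $Q:=a'-a$. By (5.1) and Lemma 5.1(ii), $\ell_*(\mathrm{id})\ne0$. If $\ell$ is tight, so is $\ell-\gamma\ell_*$ for every real $\gamma$. Choosing $\gamma=\ell(\mathrm{id})/\ell_*(\mathrm{id})$, we find that
$$\text{every tight functional is a multiple of }\ell_*\text{ on }C_c^\infty(\mathbb R). \tag{5.2}$$
In particular, by linear independence,
$$z\ne z'\text{ and }\mu_{z'}-\mu_z\text{ is tight}\quad\Longrightarrow\quad\{z,z'\}=\{a,a'\}. \tag{5.3}$$
Thus every gap of every regular menu produces the pair $(a,a')$, and has length at most $Q$.

(iv) *Description of $\Gamma_K$.* Let $K$ be any regular menu and $k_1\in\Gamma_K(u)$. Suppose that $k_2\ne k_1$ also minimizes $V(u+\cdot)$ on $K$. Then $\mu_{u+k_2}-\mu_{u+k_1}$ is tight. By (5.3), $|k_2-k_1|=Q$ and $k_2\in\Gamma_K(u)$.

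Hence $\Gamma_K(u)$ is the whole set of minimizers of $V(u+\cdot)$ on $K$, and its elements are congruent modulo $Q$. Fixing a global minimizer $c$ of $V$, we obtain
$$k\in\Gamma_K(c-k)\qquad\text{for all }k\in K. \tag{5.4}$$

(v) *A regular menu has no accumulation point.* For $f\in\mathcal C$ and $d\in K-K$, (5.4) gives
$$\mu_c(f)=V_f(c)\le V_f(c+d)\le\mu_c\big(f(\cdot+d)\big).$$
For the last inequality, use from $c+d$ the controls that $\phi_0$ uses from $c$.

If $K$ has an accumulation point, we can let $d\to0$ from both sides and obtain $\mu_c(f')=0$ for all $f\in\mathcal C$. By (5.2), there is $\gamma$ with $\mu_c(g')=\gamma\ell_*(g)$ for $g\in C_c^\infty(\mathbb R)$. In terms of characteristic functions,
$$is\,\hat\mu_c(s)=\gamma\big(\hat\mu_{a'}(s)-\hat\mu_a(s)\big),\qquad s\in\mathbb R. \tag{5.5}$$
Splitting at the last $\tau_j$ before $e_q$ shows that $\mu_x$ is the convolution of the law of $X_{e_{q+\lambda}}$ under $\mathbb P$ with the probability measure
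$$\kappa_x:=\frac q{q+\lambda}\sum_{j\ge0}\mathbb E_x\big[e^{-q\tau_j};\,U_{\tau_j}\in\cdot\,\big].$$
The characteristic function of $X_{e_{q+\lambda}}$ is $(q+\lambda)/(q+\lambda+\Psi)$, where $\Psi$ is the characteristic exponent of $X$. It has no zeros. Dividing (5.5) by it yields $|s\,\hat\kappa_c(s)|\le2|\gamma|$. So $\hat\kappa_c$ vanishes at infinity, and $\kappa_c$ has no atoms. This contradicts $\kappa_c(\{c\})\ge q/(q+\lambda)$.

(vi) *Conclusion.* By (v), a regular menu $K$ is countable. By (iv) and Lemma 5.1(iii), $u\mapsto\Gamma_K(u)\bmod Q$ is a continuous map from $\mathbb R$ to $\mathbb R/Q\mathbb Z$. Its range is countable, so it is constant. By (5.4), all points of $K$ are congruent modulo $Q$. Since $0\in K$ and no gap is longer than $Q$, (b) follows. ∎

**Remark 5.1.** Whatever the square-integrable process $X$, there is no universal rule under a minimum order size, $K=\{0\}\cup[1,\infty)$. There is also none when $K$ equals each of $\{0,1\}$ and $\{0,2\}$ with positive probability, although either menu alone admits one.

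## 6. Examples

**Poissonian intervention.** In the model of [14], $\underline Y_{e_q}$ has the law of $\underline X_{e_{q+\eta}}$. Thus
$$\rho(b)=q^{-1}\,\mathbb E f'_+\big(b+\overline X_{e_q}+\underline X_{e_{q+\eta}}\big),$$
with the two extrema sampled independently.

**Opportunities triggered by large demands.** Let $S^\circ=0$, and let $N$ count the jumps of $X$ below $-a$, where $a>0$. The same formula holds, with $\eta$ the rate of these jumps and with the infimum taken for the process from which they have been removed.

**An equivalent Poisson rate.** Suppose that $X$ has unbounded variation and no negative jumps, and that $S$ is independent of $X$. Put
$$\psi(\theta):=\log\mathbb Ee^{-\theta X_1},\qquad\varphi(\theta):=-\log\mathbb Ee^{-\theta S((0,1])}.$$
Since $Y$ has no negative jumps, $-\underline Y_{e_q}$ is exponential. Its rate is the positive root $\Phi$ of $\psi-\varphi=q$. Poissonian intervention at rate $\varphi(\Phi)$ gives the same root, and hence the same $Z$ and $\beta_+$. For every cost allowed by our assumptions, the two problems therefore have the same barrier $b^*$ and the same value function on $[b^*,\infty)$.

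**Deliveries of limited size.** Let $X$ be a standard Brownian motion and $f(x)=x^2$. Suppose that up to $Q$ units are offered at independent Poisson times of rate $\lambda$. Then
$$b^*=\frac1\Phi-\frac1{\sqrt{2q}}-\frac{qC}2,\qquad\text{where }\Phi>0\text{ solves }\ \frac{\Phi^2}2-\lambda\big(1-e^{-Q\Phi}\big)=q.$$
If each delivery must be accepted whole or refused, Theorem 5.1 shows that it should be accepted when the state is below $b^*-Q/2$.

## 7. Concluding remarks

Poissonian intervention and bounded-rate control are two instances of a supply constraint. Under any such constraint, the optimal barrier is determined by the ascending Wiener–Hopf factor of $X$ and the descending factor of $X+S$. For independent Poisson menus and $X$ of finite variance, a fixed batch size is the only further restriction that is compatible with a universal rule.

Our converse does not cover menus that arrive at an infinite rate or depend on the jumps of $X$. Step (v) uses the fact that the state is uncontrolled for an independent exponential time. It would be interesting to know whether the same dichotomy holds in those cases.

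## Appendix A. Proofs

### A.1. Proof of Lemma 3.1

We work pathwise on $[0,T]$. Given a bounded Borel function $z$, say that a right-continuous $R$ with $R_0=0$ and $0\le dR\le dS$ *tracks* $z$ if
$$dR=0\text{ on }\{R>z\},\qquad dR=dS\text{ on }\{R<z\}.$$
Condition (3.1) says that $R^b$ tracks $b-X$.

Suppose that $R$ tracks $z$, and let $M:=\sup_{s\le t}z_s^+$. The set $\{s\le t:R_s>M\}$ is $dR$-null, while its $dR$-measure is at least $R_t-M$. Hence $R_t\le M$, which gives (i).

In particular, an atom of $S$ larger than $\sup_{s\le T}z_s^+$ is never exhausted. Its exact size then does not affect which functions track $z$. This gives (ii), and allows us to assume that $S$ is finite on $[0,T]$.

The next estimate is modelled on that of Tanaka [17] for reflected paths. Let $R$ and $R'$ track $z$ and $z'$, and put $D:=R-R'$. The tracking conditions give $(R-z)\,dD\le0$ and $(R'-z')\,dD\ge0$. Also $|dD|\le dS$. Therefore
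$$D_t^2=2\int_{(0,t]}D\,dD-\sum_{s\le t}(D_s-D_{s-})^2\le2\int_{(0,t]}|z-z'|\,dS. \tag{A.1}$$
This proves uniqueness.

For existence, let $z=b-X$. For $t\in((k-1)\Delta,k\Delta]$, set $z^n_t:=z_{k\Delta}$ and, starting from $R^n_0:=0$,
$$R^n_t:=\operatorname{med}\Big(R^n_{(k-1)\Delta},\ z_{k\Delta},\ R^n_{(k-1)\Delta}+S\big(((k-1)\Delta,t]\big)\Big).$$
Then $R^n$ tracks $z^n$, and $W_k=X_{k\Delta}+R^n_{k\Delta}$. By right-continuity, $z^n\to z$ pointwise and boundedly. By (A.1), $R^n$ converges uniformly to some right-continuous $R$ with $0\le dR\le dS$.

The densities $dR^n/dS$ lie in $[0,1]$, and step functions are dense in $L^1(dS)$. Hence $\int\chi\,dR^n\to\int\chi\,dR$ for every $\chi\in L^1(dS)$. Consequently
$$\int(R-z)^+dR=\lim_n\int(R-z)^+dR^n=\lim_n\int(R^n-z^n)^+dR^n=0.$$
In the same way, $\int(z-R)^+(dS-dR)=0$. Thus $R$ tracks $z$, and (iii) holds.

Each $R^n_t$ is $\mathcal F_{t+\Delta}$-measurable and $\mathbb F$ is right-continuous, so $R$ is adapted. The maps in (3.2) are nondecreasing and 1-Lipschitz. This gives (iv) at dyadic times, and then at all times by right-continuity.

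Finally, let $\tau$ be a finite stopping time. By uniqueness, $U^b_{\tau+\cdot}$ is obtained by the same measurable construction from $U^b_\tau$ and the increments after $\tau$. The strong Markov property follows from that of $(X,S^\circ,N)$. ∎

### A.2. Proof of Lemma 5.1

(i) Let $f=f_y+g\in\mathcal G$. For a fixed admissible strategy, the function
$$x\mapsto\mathbb Ef(x+X_{e_q}+R^\pi_{e_q})-\tfrac12\|f''\|_\infty x^2$$
is concave. The infimum over strategies is finite and concave, so $V_f$ is continuous. Moreover,
$$V_f(x)\ge\mathbb E_x\big[f_y(X_{e_q});\,e_q<\tau_1\big]-\|g\|_\infty,$$
and the right side tends to $\infty$ as $|x|\to\infty$.

(ii) Under $\phi_0$, the state is a right-continuous, time-homogeneous Markov process. Let $\mathcal R_\alpha$, $\alpha>0$, be its resolvent kernels, so that $\mu_x=q\mathcal R_q(x,\cdot)$. Let $\kappa$ be a finite linear combination of point masses with $\kappa\mathcal R_q=0$. The resolvent equation gives
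$$\kappa\mathcal R_\alpha=\kappa\mathcal R_q+(q-\alpha)\kappa\mathcal R_q\mathcal R_\alpha=0.$$
Since $\alpha\kappa\mathcal R_\alpha\to\kappa$ weakly as $\alpha\to\infty$, we get $\kappa=0$.

(iii) The graph is closed because $K$ is closed and each $V_f$ is continuous. If $k\in\Gamma_K(u)$ and $f\in\mathcal C$, then $V_f(u+k)\le V_f(u)$. Local boundedness follows from (i).

Fix $f\in\mathcal C$, and let $\chi(u,K)$ be the smallest minimizer of $V_f(u+\cdot)$ on $K$. This is a rule. Using it at $\tau_1$ and $\phi_0$ afterwards gives
$$\mathbb E_xf(U_{e_q})=\mathbb E_x\big[f(X_{e_q});\,e_q<\tau_1\big]+\mathbb E_x\Big[e^{-q\tau_1}V_f\big(X_{\tau_1}+\chi(X_{\tau_1},K_1)\big)\Big].$$
This is at most the same expression with $\phi$ in place of $\chi$, so the modified strategy is admissible. As $\phi_0$ is optimal, the two expressions are equal.

Thus, for every $x$, the point $\phi(X_{\tau_1},K_1)$ is $\mathbb P_x$-almost surely a minimizer of $V_f(X_{\tau_1}+\cdot)$ on $K_1$. Integrating over $x$, we see that $\phi(u,K)$ minimizes $V_f(u+\cdot)$ on $K$ for almost every $(u,K)$, with respect to Lebesgue measure times the law of $K$.

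The family $\{V_f:f\in\mathcal C\}$ has a countable subfamily that is dense for locally uniform convergence. The property of being a minimizer passes to such limits, so one null set serves for all $f\in\mathcal C$. By Fubini's theorem, for almost every $K$, the set $\Gamma_K(u)$ is nonempty for a dense set of $u$. The closed graph and local boundedness extend this to every $u$. ∎

## References

[1] H. Albrecher and J. Ivanovs. Strikingly simple identities relating exit problems for Lévy processes under continuous and Poisson observations. *Stochastic Process. Appl.* 127 (2017), 643–656.

[2] P. Bank. Optimal control under a dynamic fuel constraint. *SIAM J. Control Optim.* 44 (2005), 1529–1541.

[3] O. Boxma, O. Kella and M. Mandjes. On fluctuation-theoretic decompositions via Lindley-type recursions. arXiv:2212.01811.

[4] O. Boxma and M. Mandjes. A decomposition for Lévy processes inspected at Poisson moments. arXiv:2110.12256.

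[5] F. W. Ciarallo, R. Akella and T. E. Morton. A periodic review, production planning model with uncertain capacity and uncertain demand: optimality of extended myopic policies. *Management Sci.* 40 (1994), 320–332.

[6] C. Dellacherie and P.-A. Meyer. *Probabilities and Potential B.* North-Holland, 1982.

[7] A. Federgruen and P. Zipkin. An inventory model with limited production capacity and uncertain demands II. The discounted-cost criterion. *Math. Oper. Res.* 11 (1986), 208–215.

[8] M. Fleischmann and R. Kuik. On optimal inventory control with independent stochastic item returns. *European J. Oper. Res.* 151 (2003), 25–37.

[9] D. Hernández-Hernández, J.-L. Pérez and K. Yamazaki. Optimality of refraction strategies for spectrally negative Lévy processes. *SIAM J. Control Optim.* 54 (2016), 1126–1156.

[10] J. H. B. Kemperman. The oscillating random walk. *Stochastic Process. Appl.* 2 (1974), 1–29.

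[11] E. Mordecki, N. Muler and F. Oliú. Singular control with state-dependent costs for Lévy processes. arXiv:2605.15993.

[12] K. Noba, J.-L. Pérez and K. Yamazaki. Refraction strategies in stochastic control: optimality for a general Lévy process model. arXiv:2308.08183.

[13] K. Noba and K. Yamazaki. On singular control for Lévy processes. arXiv:2008.03021.

[14] K. Noba and K. Yamazaki. On stochastic control under Poissonian intervention: optimality of a barrier strategy in a general Lévy model. arXiv:2210.00501.

[15] J.-L. Pérez, K. Yamazaki and A. Bensoussan. Optimal periodic replenishment policies for spectrally positive Lévy demand processes. *SIAM J. Control Optim.* 58 (2020), 3428–3456.

[16] K. Sato. *Lévy Processes and Infinitely Divisible Distributions.* Cambridge University Press, 1999.

[17] H. Tanaka. Stochastic differential equations with reflecting boundary condition in convex regions. *Hiroshima Math. J.* 9 (1979), 163–177.

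[18] S. Tayur. Computing the optimal policy for capacitated inventory models. *Stochastic Models* 9 (1993), 585–598.

[19] A. F. Veinott, Jr. The optimal inventory policy for batch ordering. *Oper. Res.* 13 (1965), 424–432.

[20] L. Wu and J. Zhou. Occupation times of refracted Lévy processes with jumps having rational Laplace transforms. arXiv:1501.03363.
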